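\documentclass[uspaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\pf}{\emph{Proof.~}}
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\LARGE \bf On the least number of gridding parameters\\
in robust fixed-order controller design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stabilizing discrete-time PID controllers can be computed by gridding
one parameter, because the remaining slices consist of convex polygons for
every plant. This paper determines how far such decoupling can be carried
when arbitrary smooth, plant-independent, local coordinates are admitted.
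The controller is scalar, with a free numerator of degree $a$ and a free
monic denominator of degree $b$. Near a generic controller, the largest
dimension of slices with convex stable components is
$1+\max\{\lfloor a/\kappa\rfloor,\lfloor b/\kappa\rfloor,
\lfloor (a+b)/(2\kappa-1)\rfloor\}$. Here $\kappa$ is the least degree of a
nonconstant real rational function that is real on the piecewise smooth
stability boundary. For Schur-stability and controller order $d$, exactly
$\lceil 4d/3\rceil$ gridding parameters are thus necessary and locally
sufficient, whereas linear transformations need $\lceil 3d/2\rceil$.
\end{abstract}

\section{INTRODUCTION}
It is known that, for a fixed proportional gain, the stabilizing integral
and derivative gains of a continuous-time PID controller form convex
polygons, see \cite{datta} and \cite{soylemez}. Ackermann and Kaesbauer
\cite{ak} extended this to a free controller polynomial of any degree: once
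its odd part is fixed, the stable regions of its even part are convex
polyhedra. In discrete time the polygons reappear after a linear
transformation of the parameters, for the unit circle and for other circles
with real center, see \cite{akb} and \cite{bajcinca}. Bajcinca
\cite{bajcinca} derives this decoupling from a rank-condition and points
out that the condition does not involve the plant. One family of slices
therefore serves all plants of a multi-model.

The parameters that label the slices have to be gridded, and the size of
the grid is exponential in their number. For a controller of order $d$ with
all $2d+1$ coefficients free, the decoupling of \cite{ak} leaves
$\lceil 3d/2\rceil$ gridding parameters. Another fixed-order method, based
on repeated constant-gain problems, is given in \cite{saadaoui}. No convex
slicing with fewer gridding parameters seems to be known, and no lower
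bound that covers nonlinear coordinates. Two questions arise: (A) whether a
nonlinear transformation can produce larger convex slices, and (B) how
large such slices can be.

In the present paper both questions are answered for smooth,
plant-independent coordinates near a generic controller. For numerator
degree $a$ and denominator degree $b$, the optimal slice dimension is
\begin{equation}\label{eq:K}
K=1+\max\left\{\Big\lfloor\frac{a}{\kappa}\Big\rfloor,
\Big\lfloor\frac{b}{\kappa}\Big\rfloor,
\Big\lfloor\frac{a+b}{2\kappa-1}\Big\rfloor\right\}.
\end{equation}
The number $\kappa\in\{2,3,\dots,\infty\}$ depends only on the stability
boundary, and it equals $2$ exactly for circles.
Section~\ref{sec:basic} shows that the rank-condition is necessary for
convexity, even on curved slices. Section~\ref{sec:polyhedra} answers (A).
It constructs slices in which numerator and denominator move together;
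these account for the third term in (\ref{eq:K}). The construction is
local, since a convex piece of such a slice must avoid pole-zero
cancellations in the controller. Section~\ref{sec:lower} answers (B). Its
main step is that every sufficiently large smooth slice satisfying the
rank-condition has an open part inside a flat of the constructed type.

Convexity of stability regions has also been studied along fixed directions
\cite{rantzer}, for two parameters \cite{henrion}, and under coordinate
changes that may depend on the plant \cite{lee}. The last setting is
excluded here, since multi-model design needs common slices.

\section{Problem definition}\label{sec:problem}
Let $\Gamma$ be a simple closed curve in the $z$-plane which is symmetric
to the real axis and consists of finitely many regular $C^2$ arcs. Let
$\PP_n$ denote the real polynomials of degree at most $n$. Fix $a,b\ge0$
with $d:=\max\{a,b\}\ge1$ and put $U=\PP_a\times\PP_b$. A \emph{controller}
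is a coprime pair $u=(x,y)\in U$ with $y$ monic of degree $b$. Its transfer
function is $C=x/y$. The controllers form an open set $\CC$ in an affine
space of dimension $a+b+1$.

A \emph{plant} is a pair $(A,B)\ne(0,0)$ of real polynomials. The
characteristic polynomial is
\begin{equation}\label{eq:p}
p=A(z)x(z)+B(z)y(z).
\end{equation}
The controller is $\Gamma$-\emph{stabilizing} if $p\neq0$ and $\Gamma$
encloses $N=\max\{a+\deg A,\,b+\deg B\}$ zeros of $p$. Fixed controller
factors, such as an integrator, are absorbed in $A$ and $B$. The PID and
three-term problem of \cite{bajcinca} is the case $a=2$, $b=0$.

\begin{defn}\label{def:slice}
A \emph{slice} of dimension $k$ is a $C^\infty$ embedding
$\psi:\Omega\to\CC$, $t\mapsto(x_t,y_t)$, of a nonempty open convex set
$\Omega\subset\R^k$. It is \emph{convex} if, for every plant, each
connected component of
$\{t\in\Omega:\psi(t)\text{ is $\Gamma$-stabilizing}\}$ is convex.
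A \emph{decoupling} is a diffeomorphism from a product
$\Omega_0\times\Omega$, with $\Omega_0\subset\R^{a+b+1-k}$ open, onto an
open subset of $\CC$, whose restrictions to the sets
$\{\gamma\}\times\Omega$ are convex slices.
\end{defn}

The $a+b+1-k$ entries of $\gamma$ are the \emph{gridding parameters}. In a
convex slice the common stabilizers of finitely many plants again have
convex components. The problem treated here is to find the least possible
number of gridding parameters.

\section{Basic definitions and theorems}\label{sec:basic}
Let $\LL=\R(z)$, and let $\F\subset\LL$ be the subfield of functions that
are real or infinite at every point of $\Gamma$. By L\"uroth's theorem,
either $\F=\R$, or
\begin{equation}
\F=\R(X),\qquad X=P(z)/Q(z),
\end{equation}
with $P,Q$ coprime and $X$ nonconstant. In the first case put
$\kappa=\infty$, so that $K=1$ in (\ref{eq:K}). In the second case put
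$\kappa=\max\{\deg P,\deg Q\}$. Then $1,z,\dots,z^{\kappa-1}$ is a basis of
$\LL$ over $\F$, and $\kappa$ is the least degree of a nonconstant element
of $\F$.

The derivative of $C_t=x_t/y_t$ in a direction $\xi\in\R^k$ is
\begin{equation}\label{eq:w}
\partial_\xi C=w_\xi/y^2,\qquad w_\xi=y\,\partial_\xi x-x\,\partial_\xi y .
\end{equation}
Note that $w_\xi\ne0$ for $\xi\ne0$. Indeed, $w_\xi=0$ implies that $y$
divides $\partial_\xi y$, whose degree is less than $b$. Then
$\partial_\xi y=\partial_\xi x=0$, which is impossible for an embedding.

\begin{defn}\label{def:singular}
A slice is \emph{singular} if $w_\eta/w_\xi\in\F$ at every $t\in\Omega$,
for all $\eta$ and all $\xi\neq0$.
\end{defn}

Equivalently, $\xi\mapsto w_\xi(z)$ has real rank at most one for every
$z\in\Gamma$. For plane three-term slices this is the rank-condition of
\cite{bajcinca}.

\begin{thm}\label{thm:rank}
Every convex slice is singular.
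\end{thm}

\pf Suppose the slice is not singular. The nonreal smooth points are dense
in $\Gamma$. Hence there are such a point $z_0$, a point $t_0\in\Omega$ and
directions $\xi,\eta$ for which $w_\xi(z_0)$ and $w_\eta(z_0)$ are linearly
independent over $\R$. Write $(x,y)=\psi(t_0)$. Take a real $c$ inside
$\Gamma$ and put
\[
p_0=(z-z_0)(z-\bar z_0)(z-c)^{b+d+2}.
\]
Solve $A_0x+B_0y=p_0$ with $\deg A_0<b$. Then $B_0$ is monic of degree
$d+4$. For $J\in\PP_3$ consider the plant $A=A_0+Jy$, $B=B_0-Jx$. Its
characteristic polynomial
\[
p=A_0x_t+B_0y_t+J\,(yx_t-xy_t)
\]
is monic of degree $b+d+4$ and equals $p_0$ at $t_0$. By Hermite
interpolation, $J(z_0)$ and $J'(z_0)$ can be given arbitrary complex
values.

Let $\zeta(t)$ be the simple zero of $p$ with $\zeta(t_0)=z_0$. Near $z_0$
the interior of $\Gamma$ is given by $f<0$, where $f$ is $C^2$ and has a
nonzero gradient. For $t$ near $t_0$, stability is equivalent to
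$h(t):=f(\zeta(t))<0$. Let $\tau$ be a unit tangent of $\Gamma$ at $z_0$.
At $t_0$,
\[
\partial_\xi\zeta=-\frac{c_\xi+J(z_0)w_\xi(z_0)}{p_0'(z_0)},
\]
with $c_\xi$ independent of $J$, and likewise for $\eta$. For a real
$\lambda$, choose $J(z_0)$ so that $\partial_\xi\zeta=\lambda\tau$. Then
\[
\partial_\eta\zeta=\lambda\tau\,w_\eta(z_0)/w_\xi(z_0)+\text{const},
\]
which lies in $\R\tau$ for only one value of $\lambda$. Fix any other
$\lambda\ne0$. Then $\partial_\xi h=0$ and $\partial_\eta h\ne0$ at $t_0$.

A second differentiation gives, at $t_0$ and $z_0$,
\[
p_0'\,\partial_\xi^2\zeta=-p_0''(\lambda\tau)^2
-2\lambda\tau\,(\partial_\xi p)'-\partial_\xi^2p .
\]
The number $J'(z_0)$ enters only through the summand $J'(z_0)w_\xi(z_0)$ of
$(\partial_\xi p)'$. Hence $\partial_\xi^2\zeta$ can be given any complex
value. Choose it so that $\partial_\xi^2h(t_0)<0$.

Since the gradient of $h$ does not vanish, the set $h<0$ is connected in a
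suitable neighborhood of $t_0$. It contains $t_0\pm\varepsilon\xi$ for
small $\varepsilon>0$, but not their midpoint $t_0$. Thus a stable
component is not convex. \epf

The proof uses only strictly proper plants of order $d+4$. The theorem also
holds if $A$ and $B$ must contain prescribed controller factors, provided
these cause no cancellation in the controller. In that case the proof is
applied to the full numerator and denominator, which multiplies all $w_\xi$
by the same polynomial.

\subsection{Schur-stability and circles}
If $P/Q$ has degree one or two, then
\[
\operatorname{Im}(P\overline Q)=\operatorname{Im}z\,
\big(c_2|z|^2+c_1\operatorname{Re}z+c_0\big)
\]
with real $c_i$, not all zero. For degree one, $c_2=c_1=0$. Hence
$\kappa\ge2$, and $\kappa=2$ forces $\Gamma$ to be a circle with real
center. Conversely, $z-c+r^2/(z-c)$ is real on the circle $|z-c|=r$. For
the Schur-circle one may take $X=(1+z^2)/z$.

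\subsection{$\Gamma$-stability}
Let $s=(1+z)/(1-z)$ and $0<\vartheta<\pi/2$. The two arcs
$|\arg s|=\vartheta$ bound the Tustin image of the sector with damping
$\cos\vartheta$. A real rational function of $s$ is real on them exactly if
it is invariant under $s\mapsto e^{2j\vartheta}s$. Thus $\kappa$ is the
reduced denominator of $\vartheta/\pi$ if this number is rational, and
$\kappa=\infty$ otherwise. The dampings $1/2$ and $1/\sqrt2$ give
$\kappa=3$ and $\kappa=4$. If $\Gamma$ lies on no algebraic curve, as for
logarithmic spirals, then $\kappa=\infty$.

\subsection{Example: three-term control}
Let $a=2$, $b=0$, and consider a convex slice of dimension two. For
independent $\xi,\eta$, the quotient $\partial_\eta x/\partial_\xi x$ is a
nonconstant element of $\F$ of degree at most two. So $\Gamma$ is a circle,
and the quotient is a M\"obius function of $P/Q$. Every tangent plane of
the slice is therefore spanned by $P$ and $Q$. For the Schur-circle the
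slice lies in one of the planes
\[
x=(1+z^2)r_1+zr_2+r_3,\qquad r_3=\text{const}.
\]
Hence the circles and planes of \cite{akb} and \cite{bajcinca} remain the
only possibilities when curved slices are admitted.

\section{Stable convex polyhedra}\label{sec:polyhedra}
In Lemmas~\ref{lem:flat}--\ref{lem:generic}, $\kappa$ is finite. An
$\F$-\emph{plane} is a two-dimensional $\F$-linear subspace $\Pi$ of
$\LL^2$. Given $\Pi$ and a plant, a point $z\in\Gamma$ is called a
\emph{singular frequency} if the real-linear map
\[
\ell_z:\Pi\cap U\to\mathbb{C},\qquad (x,y)\mapsto p(z),
\]
has rank at most one.

\begin{lem}\label{lem:flat}
An affine slice $\psi$ with values in an $\F$-plane is convex. If a plant
has finitely many singular frequencies, then each of its stable components
is the intersection of $\Omega$ with a convex polyhedron.
\end{lem}

\pf The elements of a real basis of $\Pi\cap U$ are $\F$-combinations of
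two fixed vectors. So the evaluation $u\mapsto u(z)\in\mathbb{C}^2$ has
real rank at most two on $\Pi\cap U$ for all but finitely many
$z\in\Gamma$. By continuity this holds for all $z\in\Gamma$.

The map $\ell_z$ factors through this evaluation. If $\ell_z$ has rank two,
then $p(z)=0$ implies $x(z)=y(z)=0$, which is excluded in $\CC$. Thus zeros
on $\Gamma$ occur only at singular frequencies. At each of these, $p(z)=0$
is a single real affine equation in $t$.

If one such equation holds identically, the slice contains no stabilizer.
Otherwise the points $t$ with a zero on $\Gamma$ are those of a union of
hyperplanes. The components of its complement in $\Omega$ are the sets on
which all the affine functions have prescribed signs. They are convex, and
the number of enclosed zeros is constant on each of them. \epf

It remains to find the largest $\Pi\cap U$ through a given controller. The
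next three lemmas do this by arguments familiar from minimal polynomial
bases \cite{forney}, moving lines \cite{cox} and Pad\'e approximation.

\begin{lem}\label{lem:basis}
There is an $\F$-basis $\beta_0,\dots,\beta_{\kappa-1}$ of $\LL$ such that
$\PP_a$ consists of the sums $\sum u_i(X)\beta_i$ with real polynomials
$u_i$ of degree at most $\lfloor(a-i)/\kappa\rfloor$. A negative bound
means $u_i=0$.
\end{lem}

\pf The map $\PP_n^2\to\PP_{n+\kappa}$, $(f,g)\mapsto Pf+Qg$, has the
kernel $\{(Qh,-Ph):h\in\PP_{n-\kappa}\}$. So it is injective for $n<\kappa$
and onto for $n\ge\kappa-1$.

Write $a=\kappa\mu+s$ with $0\le s<\kappa$. Let $T$ be a complement of
$P\PP_s+Q\PP_s$ in $\PP_{s+\kappa}$. Its dimension is $\kappa-1-s$. By
induction on $l\geq0$,
\[
\PP_{s+\kappa l}=Q^l\sum_{i=0}^{l}X^i\PP_s+Q^{l-1}\sum_{i=0}^{l-1}X^iT .
\]
The case $l=1$ shows that $Q\PP_s$ and $T$ together span $\LL$ over $\F$.
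Their real dimensions add up to $\kappa$. A real basis of $Q^\mu\PP_s$,
followed by one of $Q^{\mu-1}T$, is therefore an $\F$-basis. The case
$l=\mu$ gives the degree bounds. \epf

Apply the lemma to $x$ and to $y$, and omit the coordinates that vanish
identically. Then $U$ is identified with
\begin{equation}\label{eq:U}
\{(u_1,\dots,u_q)\in\R[X]^q:\ \deg u_i\le m_i\}\subset\F^q ,
\end{equation}
where all $m_i\ge0$ and
\begin{gather*}
q=\min\{a+1,\kappa\}+\min\{b+1,\kappa\}\ge2,\\
\sum m_i=a+b+2-q,\qquad m:=\max m_i=\lfloor d/\kappa\rfloor .
\end{gather*}
Call $u$ \emph{regular} if $\deg u_i=m_i$ for all $i$ and the $u_i$ have no
common factor. For regular $u$ one has $\F u\cap U=\R u$.

For a Laurent series at $X=\infty$, let $[\,\cdot\,]_+$ be its polynomial
part and $[\,\cdot\,]_-$ the remainder. For $n\ge m$ let $H_n(u)$ be the
linear map that sends $\theta=\theta_1X^{-1}+\dots+\theta_nX^{-n}$ to the
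coefficients of
\[
X^{-1},\dots,X^{-(n-m_i)}\quad\text{in }\theta u_i,\qquad i=1,\dots,q .
\]
Its matrix is a stack of Hankel blocks, with $n$ columns and $\sum(n-m_i)$
rows.

\begin{lem}\label{lem:hankel}
Let $u$ be regular and $n\ge m$. There is an $\F$-plane $\Pi\ni u$ with
$\dim_\R(\Pi\cap U)\ge n+3$ if and only if $H_n(u)$ is not injective.
\end{lem}

\pf Let $\theta\ne0$ be in the kernel and put $v=[\theta u]_+$. Then
\begin{equation}\label{eq:pade}
\theta u_i-v_i=O(X^{m_i-n-1}),\qquad i=1,\dots,q .
\end{equation}
If $v\in\F u$, then $v$ is a polynomial multiple of $u$. Since
$\deg v_i<\deg u_i$, this forces $v=0$, and (\ref{eq:pade}) gives
$\theta=0$. So $u$ and $v$ span an $\F$-plane. For $0\le l\le n+1$ put
\begin{equation}\label{eq:dirs}
u^{(l)}=[X^l\theta]_+u-X^lv=X^l(\theta u-v)-[X^l\theta]_-u .
\end{equation}
The first expression shows that $u^{(l)}$ is a polynomial vector in this
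plane. The second shows that $u^{(l)}\in U$. The $n+3$ vectors
$u,u^{(0)},\dots,u^{(n+1)}$ are independent over $\R$, because the
$v$-coefficient of $u^{(l)}$ is $-X^l$.

Conversely, let $\Pi$ be given. Since $\F u\cap U=\R u$, it is spanned by
elements of $U$, so $\Pi\subset\F^q$. The $\R[X]$-module $\Pi\cap\R[X]^q$
is free of rank two. As the $u_i$ are coprime, it has a basis $u,v$. On
$\Pi\cap U$ the map $fu+gv\mapsto g$ has the kernel $\R u$. Its image has
dimension at least $n+2$, so some $fu+gv\in U$ has $\deg g\ge n+1$. Then
$\theta=-f/g$ satisfies (\ref{eq:pade}).

Replace $\theta$ by $[\theta]_-$ and $v$ by $v-[\theta]_+u$, which
preserves (\ref{eq:pade}). The first $n$ coefficients of $\theta$ now form
a vector in the kernel of $H_n(u)$. If they all vanished, (\ref{eq:pade})
would give $v_i=O(X^{m_i-n-1})$. Then $v=0$, which is impossible. \epf

\begin{lem}\label{lem:generic}
The least $n\ge m$ with $\sum(n-m_i)\ge n$ is $n=K-1$. The map $H_{K-1}(u)$
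is injective for all $u$ outside a proper algebraic subset of $U$.
\end{lem}

\pf The inequality reads $(q-1)n\ge a+b+2-q$, that is,
$n\ge\lfloor(a+b)/(q-1)\rfloor$. If $a,b\ge\kappa-1$, then $q=2\kappa$ and
the first claim follows.

Otherwise assume by symmetry that $b\le a$, so $b<\kappa-1$. If $a<\kappa$,
then $q-1=a+b+1$. If $a\ge\kappa$, then
$(a+b)/(q-1)=(a+b)/(\kappa+b)\le a/\kappa$. In both cases
\[
\Big\lfloor\frac{a+b}{2\kappa-1}\Big\rfloor\le
\Big\lfloor\frac{a+b}{q-1}\Big\rfloor\le m,
\]
so the least $n$ is $m=K-1$.

For the second claim one example suffices. Let $n=K-1$ and $u_i=X^{s_i}$
with $0\le s_i\le m_i$. The $i$-th block of $H_n(u)$ reads off
$\theta_{s_i+1},\dots,\theta_{s_i+n-m_i}$. This window of length $n-m_i$
can be placed anywhere in $\{1,\dots,n\}$. The lengths add up to at least
$n$, so the windows can be made to cover all indices. \epf

\begin{defn}\label{def:generic}
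For finite $\kappa$, a controller $u$ is \emph{generic} if it is regular,
$H_{K-1}(u)$ is injective and, in case $K-1>m$, the rank of $H_{K-2}(u)$ is
the largest that occurs on $U$. For $\kappa=\infty$ every controller is
generic. The set of generic controllers is denoted by $\GG$.
\end{defn}

Each of these conditions fails only on a proper algebraic subset of $U$ and
is invariant under scaling of $u$. Hence $\GG$ is $\CC$ minus a proper
algebraic subset. It is open and dense, and it does not depend on the
plant.

\begin{thm}\label{thm:construction}
Every generic controller has a neighborhood that carries a decoupling with
affine slices of dimension $K$. For finite $\kappa$ these slices lie in
$\F$-planes.
\end{thm}

\pf For $\kappa=\infty$ take parallel segments, since connected subsets of
a line are convex. Let $\kappa$ be finite, and let $u$ vary near
$u^*\in\GG$.

If $K-1=m$, choose $i$ with $m_i=m$, and let $u^{(l)}$ be $X^l$ times the
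$i$-th unit vector in (\ref{eq:U}). If $K-1>m$, then $H_{K-2}(u)$ has fewer
rows than columns by Lemma~\ref{lem:generic}, and its rank is constant.
Choose a nonzero kernel vector depending smoothly on $u$, and define
$u^{(l)}$ by (\ref{eq:dirs}). In both cases $u,u^{(0)},\dots,u^{(K-1)}$ are
independent over $\R$, are smooth in $u$, and lie in one $\F$-plane.

Subtract from $u^{(l)}$ the real multiple of $u$ that cancels the
coefficient of $z^b$ in its denominator, and call the result $\delta_l(u)$.
Within the affine hull of $\CC$, let $T$ be an affine subspace through
$u^*$ complementary to the span of the $\delta_l(u^*)$. The map
\[
(\gamma,t)\mapsto\gamma+\sum_{l=0}^{K-1}t_l\,\delta_l(\gamma),
\qquad\gamma\in T,\quad t\in\R^K,
\]
has an invertible differential at $(u^*,0)$. On a product of small balls it
is a diffeomorphism onto an open subset of $\CC$. Its slices are convex by
Lemma~\ref{lem:flat}. \epf

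\subsection{Example: third-order control}
Consider the Schur-circle and $a=b=3$. There are seven parameters, and
$K=3$. With a real $2\times2$ matrix $\Lambda$, write
\begin{equation}\label{eq:third}
\begin{bmatrix}x\\y\end{bmatrix}=(zI+\Lambda)
\left((1+z^2)\begin{bmatrix}r_1\\1\end{bmatrix}
+z\begin{bmatrix}r_2\\r_3\end{bmatrix}\right).
\end{equation}
Let $c_i\in\R^2$ be the coefficient of $z^i$ on the left. The inverse
transformation is
\begin{gather*}
[r_1,\,1]^T=c_3,\qquad [r_2,\,r_3]^T=c_2-c_0,\\
\Lambda=[\,c_0,\ c_1-c_3\,]\,[\,c_3,\ c_2-c_0\,]^{-1}.
\end{gather*}
So (\ref{eq:third}) defines coordinates on the whole set where
$\Delta:=r_1r_3-r_2\ne0$.

Put $[p_1,\,p_2]=[A,\,B](zI+\Lambda)$. At $z=e^{j\alpha}$,
\begin{equation}\label{eq:planes}
p/z=p_1\,(2r_1\cos\alpha+r_2)+p_2\,(2\cos\alpha+r_3).
\end{equation}
For $\Delta\ne0$ the two real brackets do not vanish together. A zero on
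the circle therefore requires
\begin{equation}\label{eq:generator}
\operatorname{Im}\big(p_1(e^{j\alpha})\,\overline{p_2(e^{j\alpha})}\big)=0 .
\end{equation}
This generator of singular frequencies contains $\Lambda$ but not
$r_1,r_2,r_3$. At each of its solutions, $p=0$ is one real affine equation
in $(r_1,r_2,r_3)$, by (\ref{eq:planes}). Thus the four entries of
$\Lambda$ are gridded, instead of five parameters.

In a whole slice, the stability boundary lies in these planes and in the
plant-independent quadric $\Delta=0$, on which the controller has a
cancellation. The stable components are convex within every convex domain
that avoids the quadric.

\section{The least number of gridding parameters}\label{sec:lower}
Lemma~\ref{lem:hankel} bounds only slices that lie in an $\F$-plane. This
section shows that large singular slices are forced into such planes. The
idea is to compare the number of polynomial expressions in certain
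functions with the number of Taylor coefficients they can have. This kind
of count goes back to Siegel \cite{siegel}; see \cite{bost} for its use on
leaves of foliations. Here the constants of the count are decisive. A
standard fact is needed first.

\begin{lem}\label{lem:jets}
Let $e\mapsto\Psi_e$ be a linear map from a finite-dimensional real space
$E$ to the smooth vector-valued functions on $\Omega$. Suppose that for
each $t\in\Omega$ some $e\neq0$ gives a function $\Psi_e$ with zero Taylor
series at $t$. Then $\Psi_e$ vanishes on a ball for some $e\ne0$.
\end{lem}

\pf Let $E_\mu(t)$ consist of those $e$ for which all derivatives of
$\Psi_e$ of order at most $\mu$ vanish at $t$. Choose $(\mu,t_0)$
minimizing $\dim E_\mu(t_0)$. This minimum is positive. By semicontinuity,
$E_\mu(t)=E_{\mu+1}(t)$ has the same dimension on a ball about $t_0$. So
these spaces form a smooth bundle.

Let $e(t)$ be a smooth section. Differentiating its defining equations and
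using $e(t)\in E_{\mu+1}(t)$ shows that $\partial_ie(t)\in E_\mu(t)$. A
bundle of subspaces that is closed under differentiation is constant. Hence
$\Psi_e$ vanishes on the ball for every $e\in E_\mu(t_0)$. \epf

\begin{lem}\label{lem:relation}
Let $\kappa$ be finite, and consider a singular slice of dimension $k$ with
$\kappa(k-1)>d$. Write
\begin{equation}\label{eq:g}
C_t=\sum_{l=0}^{\kappa-1}g_l(t)\,z^l,\qquad g_l(t)\in\F .
\end{equation}
Then there are rational functions $\rho_l\in\LL(Y)$, independent of $t$,
such that $g_l(t)=\rho_l(C_t)$ for all $l$ and all $t$ in some ball.
\end{lem}

\pf \emph{Step 1: differential equations.} Solve $y_tC_t=x_t$ for the $g_l$
by Cramer's rule over $\F$. This expresses the $g_l$ as quotients of
polynomials in $X$ of bounded degree with smooth coefficients. Their common
denominator is a nonzero polynomial for every $t$. Consequently
$\partial_ig_l(t)\in\F$. Moreover $g_l=h_l/h$, where $h_l,h\in\PP_D$ depend
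smoothly on $t$, $h\ne0$, and $D$ is a constant.

By singularity, $f_i:=\partial_iC/\partial_1C$ lies in $\F$ for every $t$.
Differentiating (\ref{eq:g}) and comparing coefficients over $\F$ yields
\begin{equation}\label{eq:pde}
\partial_iC=f_i\,\partial_1C,\qquad\partial_ig_l=f_i\,\partial_1g_l .
\end{equation}

\emph{Step 2: auxiliary functions.} Fix $l$ and a large integer $n$. Let
$E$ be the space of pairs $e=(G_0,G_1)$ of real polynomials in $(z,Y)$, of
degree at most $nd$ in $z$ and at most $n$ in $Y$. Then
\begin{equation}\label{eq:dimE}
\dim E=2(nd+1)(n+1)>2dn^2 .
\end{equation}
Put
\[
\Phi_e=G_0(z,C)+G_1(z,C)\,g_l,\qquad\Psi_e=y^nh\,\Phi_e .
\]
The function $\Psi_e$ is smooth in $t$, with values in $\PP_M$, where
$M=2nd+D$. By (\ref{eq:pde}),
\begin{equation}\label{eq:pde2}
\partial_i\Phi_e=f_i\,\partial_1\Phi_e .
\end{equation}

\emph{Step 3: leading Taylor terms.} Fix $t_0\in\Omega$ and put
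$f_\xi=\sum\xi_if_i(t_0)$. Since $w_\xi\neq0$ for $\xi\neq0$, the $f_\xi$
form a real subspace of $\F$ of dimension $k$. After division by a common
factor they are polynomials in $X$ without a common zero. Their largest
degree $\nu$ is at least $k-1$. Substitute $X=P/Q$ and multiply by $Q^\nu$.
Regarded as binary forms of degree $\kappa$, $P$ and $Q$ have no common
zero. Therefore
\[
f_\xi=\tilde f\,\pi_\xi(z),\qquad\tilde f\in\LL,
\]
where the polynomials $\pi_\xi$ have no common zero and one of them has
degree $\kappa\nu\ge d+1$.

Suppose all derivatives of $\Psi_e$ of order less than $\mu$ vanish at
$t_0$. Let $\Psi^{[\mu]}(\xi)$ and $\Phi^{[\mu]}(\xi)$ be the Taylor terms
of degree $\mu$. For all but finitely many $z$, the functions $\Phi_e$ and
$f_i$ are smooth in $t$ near $t_0$, and
$\Psi^{[\mu]}=(y^nh)|_{t_0}\Phi^{[\mu]}$. The terms of degree $\mu-1$ in
(\ref{eq:pde2}) give
\[
\frac{\partial\Phi^{[\mu]}}{\partial\xi_i}
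=f_i(t_0)\frac{\partial\Phi^{[\mu]}}{\partial\xi_1}.
\]
So $\Phi^{[\mu]}(\xi)$ is $f_\xi^{\,\mu}$ times a factor independent of
$\xi$. It follows that
\[
\Psi^{[\mu]}(\xi)=c_e\,\pi_\xi^{\,\mu}\qquad\text{for all }\xi\in\R^k,
\]
where $c_e\in\LL$ depends linearly on $e$. The left side lies in $\PP_M$
for every $\xi$. As the $\pi_\xi$ have no common zero, $c_e$ is a
polynomial. Its degree is at most $M-\mu(d+1)$.

\emph{Step 4: the count.} Once the lower terms vanish, the vanishing of the
term of degree $\mu$ thus imposes at most $\max\{0,M+1-\mu(d+1)\}$ linear
conditions on $e$. The sum over all $\mu\ge0$ is at most
\[
\frac{(M+1)^2}{2(d+1)}+M+1=\frac{d}{d+1}\,2dn^2+O(n).
\]
This bound does not depend on $t_0$. By (\ref{eq:dimE}) it is less than
$\dim E$ for large $n$. Lemma~\ref{lem:jets} now gives $(G_0,G_1)\ne(0,0)$
with
\[
G_0(z,C_t)+G_1(z,C_t)\,g_l(t)=0
\]
for all $t$ in a ball.

The $C_t$ are distinct elements of $\LL$, and a nonzero polynomial in $Y$
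has finitely many zeros in $\LL$. Hence $G_1\ne0$, and $G_1(z,C_t)\ne0$ on
a smaller ball. Put $\rho_l=-G_0/G_1$. Repeating the argument within this
ball for each remaining $l$ proves the lemma. \epf

\begin{thm}\label{thm:rigid}
Let $\kappa$ be finite. A singular slice of dimension $k$ with
$\kappa(k-1)>d$ maps some ball into an $\F$-plane.
\end{thm}

\pf Restrict $t$ to the ball of Lemma~\ref{lem:relation}. Let
$\overline\F\supset\LL$ be an algebraic closure of $\F$, and let $\sigma$
be an automorphism of $\overline\F$ over $\F$. By (\ref{eq:g}),
\[
\sigma(C_t)=R_\sigma(C_t),\qquad
R_\sigma:=\sum_l\sigma(z)^l\rho_l\in\overline\F(Y).
\]
The function $R_\sigma$ is nonconstant, since $\sigma$ is injective. Write
the same identity for $\sigma^{-1}$ and apply $\sigma$ to it. This gives
$C_t=S(R_\sigma(C_t))$, where $S$ is obtained by applying $\sigma$ to the
coefficients of $R_{\sigma^{-1}}$. There are infinitely many $C_t$, so
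$S\circ R_\sigma$ is the identity. Thus $R_\sigma$ is a M\"obius
transformation.

It follows that the cross-ratio of any four distinct $C_t$ is fixed by
every $\sigma$, and so belongs to $\F$. Keep three of them fixed and solve
for the fourth. This yields a matrix $W\in\R[z]^{2\times2}$ with
$\det W\ne0$ and the following property: for each $t$, the column
$\psi(t)=(x_t,y_t)^T$ is proportional over $\LL$ to $W\varepsilon$ for some
nonzero $\varepsilon\in\F^2$.

Scale $\varepsilon$ so that its entries are coprime polynomials in $X$, of
largest degree $\mu$. The entries of $Q^\mu\varepsilon$ are then coprime
polynomials in $z$. Since $x_t$ and $y_t$ are coprime,
\[
WQ^\mu\varepsilon=c\,\psi(t)\qquad\text{with }0\ne c\in\R[z].
\]
Multiplication by the adjugate of $W$ shows that $c$ divides $\det W$. Up
to real factors there are finitely many such $c$. Hence each $\psi(t)$ lies
in one of the countably many $\F$-planes $(Q^\mu/c)\,W\F^2$.

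The intersection of such a plane with $U$ is a real linear subspace, so its
preimage under $\psi$ is closed. By Baire's theorem one of these preimages
contains a ball. \epf

The main result can now be stated.

\begin{thm}\label{thm:main}
Let $\Gamma$, $a$ and $b$ be as in Section~\ref{sec:problem}, and let $K$
be given by (\ref{eq:K}). Every convex slice that contains a generic
controller has dimension at most $K$. Consequently every decoupling has at
least $a+b+1-K$ gridding parameters. This number is attained near every
generic controller.
\end{thm}

\pf The slice is singular by Theorem~\ref{thm:rank}. If $\kappa=\infty$,
all $w_\xi$ are real multiples of one of them, so $k\le1$.

Let $\kappa$ be finite and suppose $k>K$. Then
$k-1\ge\lfloor d/\kappa\rfloor+1$, so $\kappa(k-1)>d$. Restrict the slice
to a ball that is mapped into the open set $\GG$. By
Theorem~\ref{thm:rigid}, a smaller ball is mapped into an $\F$-plane $\Pi$.
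As $y$ is monic, its image lies in an affine hyperplane of $\Pi\cap U$.
Hence
\[
\dim_\R(\Pi\cap U)\ge k+1\ge K+2 .
\]
But $\Pi$ contains a generic $u$, for which $H_{K-1}(u)$ is injective. This
contradicts Lemma~\ref{lem:hankel} with $n=K-1$.

Since $\GG$ is dense, every decoupling has a slice through a generic
controller. The last assertion is Theorem~\ref{thm:construction}. \epf

The gain from the third term in (\ref{eq:K}) cannot be obtained by a linear
transformation.

\begin{thm}\label{thm:linear}
If the slices of a decoupling are open parts of parallel affine subspaces,
then $k\le1+\lfloor d/\kappa\rfloor$. For $a\ge b$ this bound is attained.
\end{thm}

\pf For $\kappa=\infty$ the bound follows from Theorem~\ref{thm:main}, and
parallel segments attain it. Let $\kappa$ be finite, and let $(x_1,y_1)$
and $(x_2,y_2)$ be nonzero vectors in the common direction space $V$. By
Theorem~\ref{thm:rank},
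\begin{equation}\label{eq:ratio}
(x_1-Cy_1)/(x_2-Cy_2)\in\F
\end{equation}
for an open set of controllers $C$.

Suppose $x_1y_2\ne x_2y_1$. Take a nonreal $z_0\in\Gamma$ at which neither
$x_1y_2-x_2y_1$ nor the denominator of one chosen controller vanishes. For
all nearby controllers, (\ref{eq:ratio}) confines $C(z_0)$ to a fixed
circle or line. However, as the direction ranges over the tangent space of
$\CC$, the polynomial $w$ in (\ref{eq:w}) ranges over all of $\PP_{a+b}$,
by injectivity and equality of dimensions. So $C\mapsto C(z_0)$ is a
submersion, which is a contradiction.

Thus the two vectors are proportional over $\LL$, and by (\ref{eq:ratio})
the factor lies in $\F$. Some coordinate $u_i$ in (\ref{eq:U}) is therefore
injective on $V$, and $k\le m_i+1\le m+1$. For $a\ge b$ the directions
$(P^lQ^{m-l},0)$, $0\le l\le m$, attain the bound by Lemma~\ref{lem:flat}.
\epf

\subsection{Example: controllers of order $d$}
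For a circle and $a=b=d$, one has $K=1+\lfloor2d/3\rfloor$.
Theorems~\ref{thm:main} and \ref{thm:linear} give the following least
numbers of gridding parameters.

\begin{center}
\begin{tabular}{l|ccccccc}
order $d$ & 1&2&3&4&5&6&9\\\hline
linear, $\lceil3d/2\rceil$ & 2&3&5&6&8&9&14\\
smooth, $\lceil4d/3\rceil$ & 2&3&4&6&7&8&12
\end{tabular}
\end{center}

In particular, a first-order controller has three parameters, like a PID
controller, but no smooth decoupling of it has a single gridding parameter.

The restriction to generic controllers in Theorem~\ref{thm:main} is needed.
For even $d$, the controllers in the plane $Q^{d/2}\F^2$ form an affine
family of dimension $d+1>K$. Its convex pieces are convex slices by
Lemma~\ref{lem:flat}.

\section{Conclusion}
The least number of gridding parameters for smooth, plant-independent,
local decoupling has been determined for all degrees of a scalar controller
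and all symmetric, piecewise smooth, closed stability boundaries. For PID
and three-term controllers the known two-dimensional slices are the only
ones. With a free denominator, linear transformations are in general not
optimal: for Schur-stability and order $d$, nonlinear coordinates reduce
the count from $\lceil3d/2\rceil$ to $\lceil4d/3\rceil$ near every generic
controller. No smooth choice does better, locally or globally. Coordinates
that are merely continuous, or that depend on the plant, are not covered.

\end{document}
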